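# Limits of learning-rate selection in distributed saddle-point algorithms with Laplacian averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mateos-Núñez and Cortés bounded the evaluation error of their distributed saddle-point algorithm by a multiple of $1/\sqrt T$ and left open whether other learning rates converge faster. We determine the best worst-case error that learning rates can deliver. We consider separable Lipschitz convex-concave problems on compact sets, with averaging self-weights at least $1/2$. The rates are nonnegative and common to all agents and variables, but they may be adaptive, random and unbounded, and the output may be any function of the whole execution.

On every fixed strongly connected weight-balanced digraph, for $T$ beyond an explicit threshold, the optimal error is $\Theta(\sqrt{\tau/T})$. Here $\tau-1$ is the mean time a random walk needs to hit the worst half of the network. The lower bound holds for smooth problems with four scalar variables per agent, chosen according to the graph and the horizon. Over the worst $B$-jointly connected sequence on $N\ge2$ agents with weights at least $\gamma\le1/4$, the optimal error is $\Theta(\min\{1,N\sqrt{B/(\gamma T)}\})$ for every $T$. A nonsmooth, high-dimensional variant extends the fixed-graph result, past a larger threshold, to optimization with one coupling constraint.

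## I. Introduction

In the saddle-point algorithm with Laplacian averaging of [1], each agent averages some of its variables with its neighbors and takes a projected subgradient step. With learning rates given by the Doubling Trick, the running time-averages have evaluation error $O(C_u/\sqrt T)$, where the network constant $C_u$ is of order $N^2B/\gamma$. The authors observe that this bound is conservative in their simulation, and they list the search for faster learning rates as future work. Our aim is to find how much such a search can achieve.

### Literature review

The centralized method goes back to [2], and its time-averages are analyzed in [3]. For distributed minimization, the standard bounds scale as $1/\sqrt{(1-s_2)T}$ up to logarithms, where $s_2$ is the second singular value of the averaging matrix [4], [5].

The closest lower bounds for such methods are the following.

- In [4], dual averaging is shown to need $\Omega(1/(1-s_2))$ iterations to reach a fixed accuracy at every agent.
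- In [6], an example shows that the dependence on the network persists under the rates $1/\sqrt t$.
- In [7], power-law rates are shown to give error $\Omega(T^{-2/3})$ in smooth minimization.
- In [8], worst cases for prescribed rates are computed numerically.

None of these treats adaptive rates together with arbitrary outputs.

Oracle lower bounds, which apply to all algorithms, do not settle the question either. The bound $\Omega(1/\sqrt T)$ of [9] needs nonsmooth functions of growing dimension. For optimal nonsmooth decentralized methods, the network affects only a term of order $1/T$ [10]. Smooth decentralized saddle-point problems can be solved at rate $O(1/T)$ by other dynamics [11].

There is also reason to expect gains from learning rates on smooth problems. Irregular stepsizes accelerate gradient descent [12], and negative, asymmetric stepsizes make gradient descent-ascent converge [13]. The familiar obstruction for positive stepsizes is the outward spiral on a bilinear function; see [13], [14]. That obstruction concerns the last iterate, and it disappears when the trajectory may be post-processed.

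We borrow several ideas. Besides the spiral, we use two devices from [9]: modifying a function where the method never evaluates it, and the maximum-of-coordinates function. Hitting times of large sets were related to mixing in [15], [16]. Fundamental matrices and hitting times also appear in the analysis of methods that pass a single iterate along a random walk [17], [18].

### Statement of contributions

We work with separable problems, self-weights at least $1/2$, and a common nonnegative learning rate. For each network and horizon we construct three smooth problems on which the algorithm generates the same trajectory, *whatever the learning rates*. No point has small evaluation error on all three.

On a fixed strongly connected weight-balanced digraph, this gives the lower bound $\Omega(\sqrt{\tau/T})$ for $T\ge\tau M^2$, where $M$ is a mixing parameter. We show that the Doubling Trick divided by $\sqrt\tau$ attains this bound. Hence smoothness, adaptivity and post-processing together improve on this schedule by at most an absolute constant in the worst case.

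For jointly connected sequences, we show that the constant of [1] can be replaced by its square root, and that this is optimal in the worst case at every horizon. Finally, for $T\ge\tau^2M^2$, we extend the fixed-graph lower bound to the constrained optimization algorithm of [1], using nonsmooth costs in high dimension.

## II. Preliminaries

### A. Notational conventions

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. We set $\Pi=\mathbf 1\mathbf 1^\top/N$, $a_+=\max\{a,0\}$ and $[a]_0^b=\min\{a_+,b\}$. Matrices of size $N$ act blockwise on $N$-tuples of vectors. An *interval* is a set of consecutive integers in $\{1,\dots,T\}$. The letters $c,C$ denote positive absolute constants.

### B. Graphs and random walks

Let $\mathsf L_t$ be the Laplacians of weight-balanced digraphs on $N$ vertices, with out-degrees at most $d_{\max}$. We take the consensus stepsize $\sigma\le1/(2d_{\max})$ throughout, so that

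$$P_t:=I-\sigma\mathsf L_t\ \text{ is doubly stochastic, with diagonal entries at least }1/2.\tag{1}$$

The sequence is *$B$-jointly connected* if, for each $k\ge1$, the union of the digraphs at times $kB,\dots,(k+1)B-1$ is strongly connected.

Suppose that $P_t=P$ comes from a fixed strongly connected digraph. Let $(X_j)$ be the Markov chain with transition matrix $P$, and let $H_A=\min\{j\ge0:X_j\in A\}$. We write $\mathbb E_i$ when $X_0=i$ and $\mathbb E$ when $X_0$ is uniform. Define

$$\tau=\max_{|A|\ge N/2}\mathbb E[1+H_A],\qquad \tau_n=\max_{|A|\ge N/2}\mathbb E\min\{1+H_A,n\},$$

$$M=1+\sum_{j\ge0}\|P^j-\Pi\|_\infty .$$

The matrix $G=\sum_{j\ge0}(P^j-\Pi)$ satisfies $(I-P)G=G(I-P)=I-\Pi$ and $\Pi G=0$. Optional stopping gives, for $f\in\mathbb R^N$ and nonempty $A$,

$$f(i)=\mathbb E_if(X_{H_A})+\mathbb E_i\sum_{j<H_A}((I-P)f)(X_j).\tag{2}$$

**Lemma II.1 (Truncation of hitting times).** *If $n\ge4M$, then $\tau_n\ge\tau/2$.*

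*Proof.* Let $A$ attain $\tau$ and set $f=G(\mathbf 1_A-\frac12\mathbf 1)$. Then $\|f\|_\infty\le M/2$, and $(I-P)f\le-1/2$ outside $A$. By (2), $\mathbb E_iH_A\le2M$ for all $i$. The Markov property and Markov's inequality give
$$\mathbb E(1+H_A-n)_+\le2M\,\mathbb P(H_A\ge n)\le2M\tau/n\le\tau/2.\qquad\blacksquare$$

## III. Saddle-point dynamics under arbitrary learning rates

### A. Separable problems with agreement constraints

Agent $i$ has the state $x^i=(w^i,D^i,\mu^i,z^i)$, which lies in a product of compact convex sets $S_i=\mathcal W_i\times\mathcal D\times\mathcal M_i\times\mathcal Z$. Its function $\phi_i$ is jointly convex in $(w^i,D^i)$ and jointly concave in $(\mu^i,z^i)$. An *agreement point* is a point of $S=\prod_iS_i$ with $D^i=D^j$ and $z^i=z^j$ for all $i,j$. Let

$$\phi(x)=\frac1N\sum_{i=1}^N\phi_i(x^i),$$

and let $\phi^*$ be its saddle value over the agreement points. The *evaluation error* of $x\in S$ is $\operatorname{err}(x)=|\phi(x)-\phi^*|$.

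An oracle $F_i$ returns a joint subgradient of $\phi_i$ in the convex variables and a joint subgradient of $-\phi_i$ in the concave ones. The oracle and the initial state are part of the problem. The dynamics of [1], applied to $N\phi$, is

$$x_{t+1}^i=\operatorname{proj}_{S_i}\big((\mathbf P_tx_t)^i-\eta_tF_i(x_t^i)\big),\tag{3}$$

where $\mathbf P_t$ applies $P_t$ to the variables $D,z$ and leaves $w,\mu$ unchanged.

A problem is *normalized* if $\operatorname{diam}S_i\le1$, $\phi_i$ is $1$-Lipschitz and $\|F_i\|\le1$ for all $i$. It is *smooth* if, in addition, each $\phi_i$ is $C^2$ with $1$-Lipschitz gradient and the oracle uses that gradient.

### B. Learning-rate policies

A *policy* with horizon $T$ chooses each $\eta_t\in[0,\infty)$ after seeing the states, function values and oracle answers of all agents up to time $t$. After step $T$ it outputs any point of $S$. It knows the network and may use randomness.

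For a given network, let $\mathcal E(T)$ be the infimum over policies of the worst expected evaluation error on normalized problems. Let $\mathcal E_{\rm sm}(T)\le\mathcal E(T)$ be the same quantity for smooth problems with four scalar variables per agent.

## IV. Analysis of the optimal evaluation error

We first outline the construction. Each agent has a pair $(w,\mu)$ that rotates around the origin, and the three problems differ only near the origin. A small step $\eta$ increases the logarithm of the radius by about $\eta^2/2$. A weak damping of order $\varepsilon$ pulls inward, but only while a third variable $p$ is large. We call $p$ the *gate*.

The gate rises at a rate of at most $\varepsilon-D$. The fourth variable $D$ vanishes at the solution, but disagreement among the agents keeps it positive. Thus isolated large steps push the pair outward, sustained moderate steps close the gate, and small steps make too little progress.

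Section IV-A quantifies the disagreement, and Section IV-B bounds the damping for every mixture of these behaviors. Section IV-C constructs the problems, and Section IV-D gives the matching bounds.

### A. Disagreement caused by the learning rates

Extend $P_t$ to $t\le0$ (periodically, for the sequences used below), and set $\eta_t=0$ for $t\le0$. The *backward walk* from $(t,i)$ starts at $X_0=i$ and draws $X_j$ from row $X_{j-1}$ of $P_{t-j}$. Let $H_A^{t,i}$ be its hitting time of $A$.

A *delay profile* consists of a set $A$ with $|A|\ge N/2$, an integer $n$, and random variables $L_i\in\{1,\dots,n\}$ such that $L_i$ is stochastically dominated by $1+H_A^{t,i}$ for all $t\ge1$. We write $\ell_i=\mathbb EL_i$ and $\ell=\frac1N\sum_i\ell_i$. On a fixed digraph, taking $L_i=\min\{1+H_A,n\}$ with $X_0=i$ and the best set $A$ gives $\ell=\tau_n$.

**Lemma IV.1 (Cumulative effect of the delay).** *Fix a delay profile. Suppose that $D_t^i\in[0,1]$ and*

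$$D_{t+1}^i\ge\min\{1,(P_tD_t)^i+\eta_t\}\qquad(i\notin A).\tag{4}$$

*Let $0\le\xi_t\le\eta_t$ and $0<\lambda\le1/n$. Then, for every agent $i$ and interval $J$,*

$$\sum_{t\in J}\xi_t(D_t^i+\xi_t)\ge\lambda\ell_i\sum_{t\in J}\xi_t-\frac{\lambda^2\ell_i}{2}(|J|+n).\tag{5}$$

*Proof.* We claim that
$$D_t^i\ge\mathbb E\min\Big\{1,\sum_{j=1}^{H_A^{t,i}}\eta_{t-j}\Big\}.$$
The right side is zero if $t=1$ or $i\in A$. Otherwise the claim follows by induction from (4), by conditioning on the first move and using the concavity of $y\mapsto\min\{1,\eta+y\}$. Stochastic domination then gives
$$D_t^i\ge\mathbb E\min\Big\{1,\sum_{j=1}^{L_i-1}\xi_{t-j}\Big\}.$$

Fix a value $l$ of $L_i$, and split $J$ into at most $(|J|+n)/l$ consecutive blocks of length at most $l$. Within one block, let $a_t$ be the sum of the $\xi_s$ with $s<t$, and let $a$ be the sum over the whole block. Then $a_t\le\sum_{j=1}^{l-1}\xi_{t-j}$. Since $\lambda l\le1$,
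$$\sum_{t\in\text{block}}\xi_t(\min\{1,a_t\}+\xi_t)\ge\int_0^a\min\{\lambda l,y\}\,dy\ge\lambda la-\frac{\lambda^2l^2}2 .$$
Summing over the blocks and taking the expectation in $L_i$ proves (5). $\blacksquare$

### B. Bounding the cumulative damping

From here on, $\zeta_t=\min\{\eta_t,1\}$. We begin with a scalar model of the gate.

**Lemma IV.2 (Excursions of a scalar gate).** *Let $0<\varepsilon\le1/2$ and $\xi_t=\min\{\eta_t,\varepsilon\}$. Suppose that $Q_t\in[0,1]$ satisfies, on every interval $J$,*

$$\sum_J\xi_t(Q_t+\xi_t)\ge2\varepsilon\sum_J\xi_t-\frac{|J|}T-\varepsilon.\tag{6}$$

*Define $Y_1=0$ and $Y_{t+1}=[Y_t+\Delta_t]_0^4$, where $\Delta_t=\varepsilon\xi_t+5\zeta_t^2-\xi_tQ_t$. Then, on every interval $J$,*
$$\varepsilon\sum_J\zeta_t\mathbf 1\{Y_t>2\varepsilon\}\le7\sum_J\zeta_t^2+5 .$$

*Proof.* Put $K(J)=6\sum_J\zeta_t^2+|J|/T$. Since $\xi_t\le\zeta_t$, (6) implies

$$\sum_{J'}\Delta_t+\varepsilon\sum_{J'}\xi_t\le K(J')+\varepsilon\tag{7}$$

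for every interval $J'$, including the empty one.

Cut $J$ into pieces just before each time at which $Y_t=0$. Consider a piece on which $Y$ exceeds $2\varepsilon$ somewhere. Let $s$ be its first time, let $u$ be its last time with $Y_u>2\varepsilon$, and put $J'=\{s,\dots,u-1\}$. For $t\in J'$ we have $Y_{t+1}>0$, and hence $Y_{t+1}\le Y_t+\Delta_t$. By (7),
$$\varepsilon\sum_{t=s}^u\xi_t\le K(J')+\varepsilon+\varepsilon^2+Y_s-Y_u\le K(J')+Y_s .$$

We have $Y_s\le4$ on the first piece and $Y_s=0$ on all others. Summing over the pieces gives
$$\varepsilon\sum_J\xi_t\mathbf 1\{Y_t>2\varepsilon\}\le K(J)+4\le6\sum_J\zeta_t^2+5.$$
The result follows from $\varepsilon\zeta_t\le\varepsilon\xi_t+\zeta_t^2$. $\blacksquare$

We use the gate in two ways.

- **Private gate.** The variable $p^i$ is a second coordinate of the local concave variable, so it is not averaged. Given any delay profile with $n\le T$, set
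$$\lambda=1/\sqrt{nT},\qquad\varepsilon_i=\lambda\ell_i/2,\qquad\theta=1.$$
- **Shared gate.** The digraph is fixed and strongly connected, and $p^i$ is the agreement variable $z^i$. Take $n=\lceil4M\rceil\le5M$ and a profile with $\ell=\tau_n$. Set
$$\varepsilon_i=\varepsilon=\tfrac12\min\Big\{\sqrt{\ell/T},\frac1{5M}\Big\},\qquad\lambda=2\varepsilon/\ell,\qquad\theta=4\varepsilon M.$$

In both cases $\lambda n\le1$, $\varepsilon_i\le1/2$ and $\theta\le1$. Write $\bar\varepsilon=\frac1N\sum_i\varepsilon_i$. Using Lemma II.1 in the shared case, we have

$$\bar\varepsilon=\frac{\ell}{2\sqrt{nT}}\ \ \text{(private)},\qquad\bar\varepsilon\ge\frac1{10}\min\Big\{\sqrt{\frac\tau T},\frac1M\Big\}\ \ \text{(shared)}.\tag{8}$$

**Proposition IV.3 (Total step length while the gate is open).** *Suppose that $D_t^i\in[0,1]$ satisfies (4), that $p_1=0$, and that*

$$0\le p_{t+1}^i\le\big[a_t^i+\eta_t(\varepsilon_i-D_t^i)\big]_0^4,\tag{9}$$

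*where $a_t=p_t$ for the private gate and $a_t=Pp_t$ for the shared gate. Then, for every agent $i$ and interval $J$,*

$$\varepsilon_i\sum_J\zeta_t\mathbf 1\{p_t^i>\theta\}\le7\sum_J\zeta_t^2+5.\tag{10}$$

*Proof.* Let $\xi_t=\min\{\eta_t,\varepsilon_i\}$. Then (9) implies

$$p_{t+1}^i\le\big[a_t^i+\varepsilon_i\xi_t+5\zeta_t^2-\xi_tD_t^i\big]_0^4.\tag{11}$$

Indeed, if $\eta_t\le1$ then $\varepsilon_i\eta_t\le\varepsilon_i\xi_t+\zeta_t^2$, and if $\eta_t>1$ the right side of (11) equals $4$.

For the private gate, $\lambda^2\ell_iT\le1$ and $\lambda^2\ell_in/2\le\varepsilon_i$. Hence (5) gives (6) with $Q_t=D_t^i$ and $\varepsilon=\varepsilon_i$. By (11) and induction, $p_t^i\le Y_t$. Since $\theta\ge2\varepsilon_i$, Lemma IV.2 gives (10).

For the shared gate, $\lambda^2\ell T\le1$ and $\lambda^2\ell n/2\le\varepsilon$. Averaging (5) over the agents gives (6) with $Q_t=\frac1N\sum_iD_t^i$. Define
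$$e_1=0,\qquad e_{t+1}=Pe_t-\xi_t(I-\Pi)D_t.$$
Then $e_t=-\sum_{s<t}\xi_s(P^{t-1-s}-\Pi)D_s$, so $\|e_t\|_\infty\le\varepsilon M$.

We claim that $p_t^i\le Y_t+\varepsilon M+e_t^i$ for all $i$. This holds at $t=1$. If it holds at time $t$, the bracketed expression in (11) is at most $Y_t+\Delta_t+\varepsilon M+e_{t+1}^i$. The claim at time $t+1$ follows because $[a+b]_0^4\le[a]_0^4+b$ for $b\ge0$.

Thus $p_t^i\le Y_t+2\varepsilon M$, and $p_t^i>\theta$ forces $Y_t>2\varepsilon$. Lemma IV.2 again gives (10). $\blacksquare$

The next result turns a bound on the damping into a bound on the radius.

**Lemma IV.4 (Confinement away from the origin).** *Let $r_1=1$, $r_t\ge0$ and $0\le m_t\le1/4$. Suppose that, for all $t$ and all intervals $J$,*

$$r_{t+1}^2\ge\min\{1,\ r_t^2(1+\zeta_t^2-2m_t\zeta_t)\},\tag{12}$$

$$\sum_Jm_t\zeta_t\le\frac18\sum_J\zeta_t^2+\frac18.\tag{13}$$

*Then $r_t>3/4$ for all $t\le T$.*

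*Proof.* For $\zeta\in[0,1]$ and $m\in[0,1/4]$,
$$1+\zeta^2-2m\zeta\ge(1+\zeta^2)(1-2m\zeta)\ge\exp(\zeta^2/2-4m\zeta).$$
Let $s\le t$ be the last time with $r_s\ge1$. Apply (12) successively on $J=\{s,\dots,t-1\}$, and then use (13). This gives $r_t^2\ge e^{-1/2}>9/16$. $\blacksquare$

### C. Three indistinguishable problems

Let $w,\mu\in[-1,1]$, $D\in[0,1]$ and $p\in[0,4]$. Set $\alpha=1/500$ and

$$h(w,\mu,p)=p-(p-2)_+^3\Big(\frac13+\frac\alpha2(\mu^2-w^2)\Big).$$

Let $U$ be the closed ball of radius $1/2$ around $(w,\mu,p)=(0,0,3)$. Fix a $C^\infty$ function $\chi$ that is supported in $U$ and equals $1$ near its center. For $s\in\{-1,0,1\}$, define $h_s=h+s\kappa(p-3)\chi$ and

$$\phi_i^s(w,D,\mu,p)=(b_i-p)D+w\mu+\varepsilon_ih_s(w,\mu,p),\tag{14}$$

where $b_i=9$ for $i\in A$ and $b_i=-1$ otherwise. Every agent starts at $w=1$ and $D=\mu=p=0$.

**Lemma IV.5 (Convexity and saddle values).** *For a sufficiently small absolute constant $\kappa>0$, the functions (14) are $C^2$, convex in $(w,D)$ and concave in $(\mu,p)$. With either gate, the saddle value is $\bar\varepsilon V(s)$, where*
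$$V(s)=2-s\kappa+\tfrac23(1+s\kappa)^{3/2}.$$

*Proof.* Write $u=(p-2)_+$ and $k=\frac13+\frac\alpha2(\mu^2-w^2)\ge\frac14$. The function $h$ is $C^2$, and $\partial_w^2h=\alpha u^3$. The Hessian of $-h$ in $(p,\mu)$ is
$$\begin{pmatrix}6uk&3\alpha u^2\mu\\3\alpha u^2\mu&\alpha u^3\end{pmatrix},$$
with determinant $\alpha u^4(6k-9\alpha\mu^2)\ge\alpha u^4$. Hence $h$ is convex-concave. Both Hessian blocks are uniformly definite on $U$, where $u\ge1/2$. Therefore $h_s$ is convex-concave for small $\kappa$, and so is (14).

Put $p_s=2+\sqrt{1+s\kappa}$. For small $\kappa$, we have $\chi=1$ near $(0,0,p_s)$. At that point the gradient of $h_s$ vanishes and its value is $V(s)$. Moreover, $\frac1N\sum_ib_i\ge4>p_s$, so $D=0$ is optimal under agreement. The point with $w^i=D^i=\mu^i=0$ and $p^i=p_s$ for all $i$ is therefore a saddle point. $\blacksquare$

**Proposition IV.6 (Lower bound for all policies).** *With either gate, $\mathcal E_{\rm sm}(T)\ge c\,\bar\varepsilon$.*

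*Proof.* Run (3) on $\phi^0$ with arbitrary nonnegative rates. For $i\notin A$ we have $-\partial_D\phi_i^0=1+p\ge1$, which gives (4). Since $\partial_ph\le1$, (9) also holds. Hence (10) applies.

Fix an agent. Let $r_t=\|(w_t^i,\mu_t^i)\|$ and $m_t=\alpha\varepsilon_i(p_t^i-2)_+^3$. Before projection, its pair is updated by
$$\begin{pmatrix}w\\\mu\end{pmatrix}\mapsto\begin{pmatrix}1-\eta_tm_t&-\eta_t\\\eta_t&1-\eta_tm_t\end{pmatrix}\begin{pmatrix}w\\\mu\end{pmatrix}.$$
This multiplies the squared radius by $(1-\eta_tm_t)^2+\eta_t^2\ge1+\zeta_t^2-2m_t\zeta_t$. If the projection changes either coordinate, then $r_{t+1}\ge1$. This proves (12).

Also, $m_t\le8\alpha\varepsilon_i\mathbf 1\{p_t^i>\theta\}$, so (10) gives
$$\sum_Jm_t\zeta_t\le56\alpha\sum_J\zeta_t^2+40\alpha,$$
which implies (13). By Lemma IV.4, every agent has radius greater than $3/4$ up to time $T$.

The three functions coincide wherever the radius exceeds $1/2$. By induction on $t$, a policy with a given random seed makes the same observations and chooses the same rates on all three problems. It therefore returns the same point $x$.

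Since $\phi^1+\phi^{-1}=2\phi^0$ identically, the three evaluation errors satisfy
$$\operatorname{err}_1(x)+\operatorname{err}_{-1}(x)+2\operatorname{err}_0(x)\ge\bar\varepsilon\,\big(V(1)+V(-1)-2V(0)\big).$$
The last factor is a positive absolute constant, because $V$ is strictly convex. Taking expectations shows that one of the problems has expected error at least $c\bar\varepsilon$.

It remains to normalize. The domain of (14) has diameter $5$, and the first two derivatives are bounded by absolute constants. Replace $\phi_i^s(x)$ by $\phi_i^s(5x)/C$ on the rescaled domain. For large $C$ this is a smooth normalized problem. The change multiplies all learning rates by a common factor and divides the error by $C$. $\blacksquare$

### D. Optimal rates

For $a\ge1$, the *Doubling Trick with scale $a$* is the schedule
$$\eta_t=\big(a\,2^{\lfloor\log_2t\rfloor}\big)^{-1/2}.$$
The schedule of [1] has $a=1$. Let $x^{\rm av}=\frac1T\sum_{t=1}^Tx_t$. The next result is proved in the Appendix.

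**Proposition IV.7 (Error of the rescaled Doubling Trick).** *Assume (1). The following hold for every normalized problem and every $T\ge1$.*

1. *On a fixed strongly connected digraph, scale $\tau$ gives $\operatorname{err}(x^{\rm av})\le\min\{1,101\sqrt{\tau/T}\}$.*
2. *On a $B$-jointly connected sequence in which all positive entries of the $P_t$ are at least $\gamma$, scale $\Gamma=N^2B/\gamma$ gives $\operatorname{err}(x^{\rm av})\le\min\{1,C\sqrt{\Gamma/T}\}$.*

We can now state the main results.

**Theorem IV.8 (Optimal evaluation error on a fixed digraph).** *For every strongly connected weight-balanced digraph satisfying (1), and every $T\ge1$,*

$$c\min\Big\{\sqrt{\frac\tau T},\frac1M\Big\}\le\mathcal E_{\rm sm}(T)\le\mathcal E(T)\le101\sqrt{\frac\tau T}.\tag{15}$$

*In particular, for $T\ge\tau M^2$ both errors are $\Theta(\sqrt{\tau/T})$, with absolute constants. Moreover,*

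$$\mathcal E_{\rm sm}(T)\ge c\,\frac{\tau_n}{\sqrt{nT}}\qquad(1\le n\le T).\tag{16}$$

*Proof.* Combine Proposition IV.6 with (8). The shared gate gives the lower bound in (15), and the private gate gives (16). The upper bound is Proposition IV.7. $\blacksquare$

**Theorem IV.9 (Optimal evaluation error under joint connectivity).** *Let $N\ge2$, $B\ge1$ and $0<\gamma\le1/4$. Consider the $B$-jointly connected sequences that satisfy (1) and whose positive entries are at least $\gamma$. For every $T\ge1$, the suprema of $\mathcal E_{\rm sm}(T)$ and $\mathcal E(T)$ over this class are both*
$$\Theta\Big(\min\Big\{1,\ N\sqrt{\frac B{\gamma T}}\Big\}\Big).$$

*Proof.* The upper bound is Proposition IV.7. For the lower bound, let $\mathsf L$ be the Laplacian of the unweighted undirected path. Take $P_t=I-\gamma\mathsf L$ when $B$ divides $t$, and $P_t=I$ otherwise. Let $A$ consist of the first $\lceil N/2\rceil$ vertices. At least $N/6$ agents lie at distance at least $N/6$ from $A$. Call them *far*.

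Observed at the active steps, the backward walk is the image of a walk on $\mathbb Z$ under a $1$-Lipschitz folding map. The latter walk has independent centered increments of variance $2\gamma$. By Kolmogorov's maximal inequality, the walk from a far agent hits $A$ within $k$ active steps with probability at most $72\gamma k/N^2$.

Take $k=\max\{1,\lfloor N^2/(144\gamma)\rfloor\}\ge N^2/(288\gamma)$. The hitting probability is then at most $1/2$; when $k=1$, this follows from (1).

Any $Bk$ consecutive steps contain exactly $k$ active ones. Put $n=\min\{T,Bk\}$. For far agents, let $L_i$ equal $n$ or $1$ with probability $1/2$ each. For the others, let $L_i=1$. This is a delay profile with $\ell\ge n/12$. Proposition IV.6 with the private gate gives $\mathcal E_{\rm sm}(T)\ge c\sqrt{n/T}$, as required. $\blacksquare$

**Remark IV.10 (Scope of the lower bounds).** At an agreement point, the duality gap is at least the evaluation error, so the lower bounds also hold for the gap. They concern the dynamics (3) only. They do not cover negative rates, rates that differ among agents or variables, or extragradient steps. The hard problems depend on the network and on $T$.

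## V. Application to distributed constrained optimization

Consider the problem of minimizing $\frac1N\sum_if_i(w^i,D)$ subject to $\sum_ig_i(w^i,D)\le0$. With $\phi_i=f_i+z\,g_i$ and multipliers projected onto $[0,r]$, the dynamics (3) is the C-SP-SG algorithm of [1].

The functions (14) are not of this form, because they are nonlinear in the concave variables. We obtain a Lagrangian by replacing the rotation with a nonsmooth cost whose subgradients also push outward.

**Corollary V.1 (Optimal rate of the C-SP-SG algorithm).** *Fix a strongly connected weight-balanced digraph satisfying (1), and let $T\ge\tau^2M^2$. There are three convex programs, each with one coupling constraint and a specified subgradient oracle, with the following properties.*

1. *Their diameters and subgradients are bounded by absolute constants, Slater's condition holds, and $z^*=1$ is an optimal multiplier.*
2. *With $r=4$, every policy has expected evaluation error at least $c\sqrt{\tau/T}$ on one of them.*

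*The costs are nonsmooth and their dimension depends on $T$. Proposition IV.7 gives the matching upper bound.*

*Proof.* Use the parameters of the shared gate, and take an integer $d\ge\max\{T,64/(\alpha\varepsilon)^2\}$. Let $D\in[0,1]$ and
$$\mathcal W_i=\{(w_0,\dots,w_d):\|w\|\le1,\ w_1,\dots,w_d\le0\}.$$
Set $b_i=-1$ outside $A$. On $A$, give $b_i$ the common value, at most $3$, that makes $\frac1N\sum_ib_i=1$. Fix a $C^\infty$ function $\psi$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/4,\infty)$. For $s\in\{-1,0,1\}$, define
$$f_i=b_iD+\max_{1\le j\le d}w_j,\qquad g_i=\varepsilon q_s(w)-D,$$
$$q_s(w)=\frac12+\frac\alpha2\|w\|^2+s\kappa w_0\psi(\|w\|^2).$$

The first two derivatives of $w_0\psi(\|w\|^2)$ are bounded independently of $d$. Hence a small absolute constant $\kappa\le\alpha/8$ makes $q_s$ convex, with values in $(0,1)$ on $\mathcal W_i$. Taking $D=1$ verifies Slater's condition.

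*Saddle values.* Let $w_0^*=-s\kappa/\alpha$, and let $w_j^*=-1/(\alpha\varepsilon d)$ for $j\ge1$. Then $\|w^*\|^2\le1/32$, so the cutoff equals $1$ near $w^*$. The subgradient $(0,1/d,\dots,1/d)$ of the maximum cancels $\varepsilon\nabla q_s(w^*)$. Thus $w^*$ minimizes $\max_{j\ge1}w_j+\varepsilon q_s(w)$. Together with $D^*=\varepsilon q_s(w^*)$ and $z^*=1$, it gives a saddle point with value
$$\frac\varepsilon2-\frac1{2\alpha\varepsilon d}-\frac{\varepsilon\kappa^2s^2}{2\alpha}.$$
The second difference of these values in $s$ has magnitude $\varepsilon\kappa^2/\alpha$.

*Confinement.* Let $\mathbf e_j$ denote the coordinate vectors. Start at $w=\mathbf e_0$ and $D=z=0$. Let the oracle return $\mathbf e_j$ as the subgradient of the maximum, where $j\ge1$ is the least maximizing index. Run the algorithm with $s=0$. Conditions (4) and (9) hold with $p=z$, so (10) applies.

Fix an agent, and put $r_t=\|w_t^i\|$ and $m_t=\alpha\varepsilon z_t^i$. Before projection, its update is $w\mapsto(1-\eta_tm_t)w-\eta_t\mathbf e_j$. The projection sets the positive entries among $w_1,\dots,w_d$ to zero and then rescales into the unit ball.

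At time $t\le T$, at most $t-1<d$ of these entries are nonzero. The selected entry is therefore zero, and $\mathbf e_j$ is orthogonal to $w_t^i$. If $\eta_t\le1$, then
$$r_{t+1}^2=\min\{1,(1-\eta_tm_t)^2r_t^2+\eta_t^2\}.$$
If $\eta_t>1$, then $r_{t+1}=1$. Since $r_t\le1$, (12) holds in both cases.

Next, $z_t^i\le4\cdot\mathbf 1\{z_t^i>\theta\}+4\varepsilon M$ and $4\varepsilon^2M\zeta_t\le\zeta_t^2+4\varepsilon^4M^2$. Also, $4\varepsilon^4M^2T\le\tau^2M^2/(4T)\le1$. Hence (10) gives
$$\sum_Jm_t\zeta_t\le29\alpha\sum_J\zeta_t^2+21\alpha,$$
which implies (13).

By Lemma IV.4, the iterates stay in $\{\|w\|>3/4\}$, where the three programs coincide. The second-difference argument of Proposition IV.6 gives expected error at least $\varepsilon\kappa^2/(4\alpha)$ on one of them. Finally, $\varepsilon\ge\frac1{10}\sqrt{\tau/T}$ by (8). $\blacksquare$

## VI. Example: the directed cycle

Let each of $N\ge2$ agents give weight $1/2$ to itself and $1/2$ to its successor. The walk reaches any set of at least $N/2$ vertices within $N/2$ moves, so $\tau\le N+1$.

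If $A$ is an arc of $\lceil N/2\rceil$ vertices, then $\mathbb P(H_A\ge N/6)\ge1/6$. Thus $\tau_n\ge n/6$ for $n=\min\{T,\lceil N/6\rceil\}$. By (16) and Proposition IV.7, both $\mathcal E_{\rm sm}(T)$ and $\mathcal E(T)$ are
$$\Theta\big(\min\{1,\sqrt{N/T}\}\big)\qquad\text{for every }T\ge1 .$$

The bound of [1] is of order $N^2/\sqrt T$ on this network. Since $s_2=\cos(\pi/N)$, the spectral expression $1/\sqrt{(1-s_2)T}$ is of order $N/\sqrt T$. The spectral expression therefore also overestimates the optimal error, by a factor of order $\sqrt N$.

## VII. Conclusions and ideas for future work

Within the model of Section III, choosing the learning rates improves the network constant of [1] but not the order $1/\sqrt T$, even on smooth problems with four variables per agent. A single rescaling of the Doubling Trick is optimal up to an absolute constant. This holds on each fixed strongly connected weight-balanced digraph for $T\ge\tau M^2$, and in the worst case over jointly connected sequences for all $T$.

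Three questions remain open. The first is the optimal error on a general fixed digraph for $T<\tau M^2$, where our bounds need not match. The second is whether Corollary V.1 holds with smooth costs in fixed dimension. The third is how much can be gained by giving different learning rates to different agents or variables.

## Appendix

We use Grothendieck's inequality in the following form [19]. Suppose that a real matrix $G$ satisfies $\sum_i|(Gb)_i|\le a$ for all $b\in[-1,1]^N$. Then $\sum_i\|(Gb)^i\|\le2a$ for all tuples $b$ of Euclidean vectors of norm at most $1$.

**Lemma A.1 (Disagreement in terms of the hitting time).** *On a fixed strongly connected digraph satisfying (1), every tuple $v$ of Euclidean vectors satisfies*
$$\frac1N\sum_i\|((I-\Pi)v)^i\|\le8\tau\max_i\|((I-P)v)^i\| .$$

*Proof.* Let $b\in[-1,1]^N$ and $f=Gb$. Then $f$ has mean zero and $\|(I-P)f\|_\infty\le2$. After changing the sign of $b$ if necessary, the set $A=\{f\le0\}$ has at least $N/2$ elements. By (2), $f(i)\le2\mathbb E_iH_A$. Hence
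$$\frac1N\sum_i|f(i)|=\frac2N\sum_if(i)_+\le4\tau .$$
The result follows from Grothendieck's inequality and the identity $(I-\Pi)v=G(I-P)v$. $\blacksquare$

*Proof of Proposition IV.7.* Normalization gives $\operatorname{err}\le1$. We may therefore assume that $T$ is at least the scale $a$. Write $\Sigma=\sum_{t\le T}\eta_t$. Then

$$\eta_T\ge1/\sqrt{aT},\qquad1+\Sigma\le4\sqrt{T/a}.\tag{17}$$

*Evaluation error in terms of the disagreement.* We adapt the argument of [3]. Let $y$ be an agreement point, let $e=x_t-y$, and let $F$ be the stacked oracle answers at $x_t$. Then $\mathbf P_ty=y$ and $\|F\|^2\le N$. By (1), $2\mathbf P_t-I$ is nonexpansive, so
$$\|\mathbf P_te\|^2+\|e-\mathbf P_te\|^2\le\|e\|^2.$$
Since projections are nonexpansive,
$$\begin{aligned}\|x_{t+1}-y\|^2&\le\|\mathbf P_te\|^2-2\eta_t\langle F,e\rangle+2\eta_t\langle F,e-\mathbf P_te\rangle+\eta_t^2N\\&\le\|x_t-y\|^2-2\eta_t\langle F,x_t-y\rangle+2\eta_t^2N .\end{aligned}$$

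Divide by $2\eta_tNT$ and sum over $t$, using that $\eta_t$ is nonincreasing and $\|x_t-y\|^2\le N$. Denote the convex and concave parts of a point by the subscripts $\vee$ and $\wedge$. The subgradient inequalities and Jensen's inequality give
$$\phi(x^{\rm av}_\vee,y_\wedge)-\phi(y_\vee,x^{\rm av}_\wedge)\le R:=\frac1{2T\eta_T}+\frac\Sigma T .$$

Let $v_t^i=(D_t^i,z_t^i)$, and put $\delta=\frac1N\sum_i\|((I-\Pi)v^{\rm av})^i\|$. Let $\hat x$ be the agreement point obtained from $x^{\rm av}$ by replacing $v^{\rm av}$ with $\Pi v^{\rm av}$. By Lipschitz continuity, the duality gap of $\hat x$ is at most $R+2\delta$.

Both $\phi(\hat x)$ and $\phi^*$ lie between $\min_y\phi(y_\vee,\hat x_\wedge)$ and $\max_y\phi(\hat x_\vee,y_\wedge)$, where $y$ ranges over agreement points. Therefore

$$\operatorname{err}(x^{\rm av})\le R+3\delta.\tag{18}$$

*Fixed digraph.* The point $(Pv_t)^i$ is feasible, so $\|v_{t+1}^i-(Pv_t)^i\|\le\eta_t$. Summing over $t$ and using $\|v_{T+1}^i-v_1^i\|\le1$ gives
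$$\|((I-P)v^{\rm av})^i\|\le(1+\Sigma)/T.$$
By Lemma A.1, $\delta\le8\tau(1+\Sigma)/T$. Now (17) and (18), with $a=\tau$, yield
$$\operatorname{err}(x^{\rm av})\le\frac1{2T\eta_T}+\frac{25\tau(1+\Sigma)}T\le101\sqrt{\frac\tau T}.$$

*Jointly connected sequence.* We use the cumulative disagreement bound of [1, Prop. IV.4]. For the projected recursion $v_{t+1}=\operatorname{proj}(P_tv_t+u_t)$, it states that
$$\sum_{t\le T}\|(I-\Pi)v_t\|\le C_u\Big(\frac{\|v_1\|}2+\sum_{t<T}\|u_t\|\Big),\qquad C_u=\frac{32/9}{1-\big(1-\tilde\delta/(4N^2)\big)^{1/B}} .$$
Under (1), and with positive entries at least $\gamma$, its hypotheses hold with $\tilde\delta=\gamma/2$. Hence $C_u\le29\Gamma$.

After a common translation, $\|v_1\|\le\sqrt N$, and we have $\|u_t\|\le\eta_t\sqrt N$. The Cauchy–Schwarz and triangle inequalities then give $\delta\le29\Gamma(1+\Sigma)/T$. Applying (17) and (18) with $a=\Gamma$ completes the proof. $\blacksquare$
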